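# COARSE-GRID REDUCTION OF THE DIRICHLET HELMHOLTZ PROBLEM WHEN THE COARSE GRID IS TOO COARSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarse-grid reduction of Bramble, Leyk, and Pasciak makes a symmetric indefinite finite element problem definite if the coarse grid is fine enough. We determine what it produces otherwise. We treat the Dirichlet problem for $-\Delta-k^2$ on a polygon or polyhedron, with elements of degree $p$ on quasi-uniform coarse meshes of size $H$, when $kH\to0$ and $k(kH)^{2p}$ grows at least like a power of $k$. Let $D$ be the number of negative eigenvalues which the coarse grid misses. If the fine grid is sufficiently finer, the exactly preconditioned reduced operator has the asymptotic eigenvalue density $D/(1-\mu)^2$ away from $\mu=1$, whatever the domain, the meshes, and the degree. Under a logarithmic separation of the grids and a nonresonance condition, GMRES in exact arithmetic needs at most $(\pi+o(1))D$ steps, and conjugate gradients on the normal equations at most $(2\pi+o(1))D$. Both constants are sharp for exponentially small tolerances, in the worst case over nearly exact preconditioners. In a one-dimensional model, $\pi$ is also sharp in the limit of small fixed tolerances.

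## 1. Introduction

In [3], Bramble, Leyk, and Pasciak eliminate the coarse-grid component of an indefinite problem and iterate on what remains. Their reduced problem is positive definite once $H$ is below a threshold. One of their experiments is on the wrong side of this threshold, and the first row of their Table 5.3 contains asterisks in place of results. They note that the normal equations still converge there, perhaps slowly. We ask what the spectrum looks like beyond the threshold and how many steps are then needed.

At high frequency, and under the assumptions (1.1) and (1.2) below, the answer depends on one integer, the number $D$ of negative eigenvalues lost by the coarse grid. The reduced operator has exactly $D$ negative eigenvalues. We shall show that the numbers $1/(1-\mu)$, with $\mu$ running through its whole spectrum, are asymptotically equidistributed with density $D$. From this we obtain a bound for the whole GMRES convergence curve which is sharp on the exponential scale over nearly exact preconditioners. Exponential decay sets in after $\pi D$ steps.

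Existing theories of two-level Helmholtz solvers with finite element coarse spaces require the coarse grid to resolve the phase of the wave; see [9, 11]. The weakest such condition known to us is that of Galkowski, Spence, and Tournier [10]. For hybrid Schwarz methods and nontrapping problems with absorbing layers, they prove convergence in $O(\log k)$ steps if $k(kH)^{2p}$ is small. Beyond this condition they give numerical evidence of rapid growth. Our results concern that complementary regime, for the Dirichlet problem.

On uniform grids, Fourier analysis shows that coarse-grid correction is governed by ratios of fine and coarse eigenvalues [7, 8, 18]. The effect of outlying eigenvalues on GMRES for Helmholtz problems is studied in [6, 14]. We know of no earlier limit law for a two-grid Helmholtz operator on unstructured meshes, nor of a sharp constant for the resulting iteration count. To pass from an eigenvalue distribution to a convergence curve we use the method of Beckermann and Kuijlaars [1], with a representation due to Buyarov and Rakhmanov [4]. The main work lies in finding the distribution.

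Let $\Omega\subset R^d$, $d=2,3$, be a bounded polygonal or polyhedral domain. On $H_0^1(\Omega)$ set
$$A(u,v)=(\nabla u,\nabla v)-k^2(u,v),\qquad \widehat A(u,v)=(\nabla u,\nabla v)+k^2(u,v).$$
Let $\mathcal S_H\subset\mathcal S_h\subset H^1_0(\Omega)$ be Lagrange spaces of fixed degrees $p\le r$ on shape-regular simplicial meshes of maximal diameters $H\ge h$. The coarse mesh is quasi-uniform. We assume that $A$ is nondegenerate on both spaces, and let $N_H$ and $N_h$ be its numbers of negative eigenvalues on them. Put
$$D=N_h-N_H,\qquad \varepsilon=(kH)^{2p},\qquad \mathcal N=k^d\varepsilon .$$
Limits are taken along any sequence of problems such that, for a fixed $\delta>0$,
$$k\to\infty,\qquad kH\to0,\qquad k\varepsilon\ge k^{\delta}.\tag{1.1}$$
For the iteration counts we also require that, for a fixed $q>0$,
$$(kh)^{2r}\log k=o(\varepsilon),\qquad |k^2-\lambda|\ge k^{-q}\tag{1.2}$$
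for all Galerkin eigenvalues $\lambda$ of $-\Delta$ in $\mathcal S_h$. For example, $p=r=1$, $H=k^{-5/4}$, $h=k^{-3/2}$ is allowed away from the resonances. The letters $c$ and $C$ denote positive constants independent of $k$.

In §2, we state the limit law and turn it into a counting problem. In §3, we solve such a problem on a torus, and in §4 we transfer the result to $\Omega$. The iterative schemes are analyzed in §5, and the one-dimensional model in §6. Three technical lemmas are proved in the Appendix.

## 2. The spectrum of the reduced problem

Let $P_H$ be the $A$-orthogonal projector of $\mathcal S_h$ onto $\mathcal S_H$. A *preconditioner* is a symmetric positive definite form $B$ on $\mathcal S_h$. On $\mathcal S_h/\mathcal S_H$ define
$$A^\perp(u,v)=A(u-P_Hu,v),\qquad B^\perp(v,v)=\min_{\phi\in\mathcal S_H}B(v-\phi,v-\phi),$$
and define the operator $\mathcal A_B$ by $B^\perp(\mathcal A_Bu,v)=A^\perp(u,v)$. By [3, (3.13)], this is the operator $M_h^\perp A_h^\perp$ of that paper. We call $B=\widehat A$ the exact preconditioner and denote the corresponding eigenvalues by $\mu_j$.

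We say that $B$ has *quality* $\kappa$ if $C_0\widehat A^\perp\le B^\perp\le C_1\widehat A^\perp$ with $C_1/C_0\le\kappa$. For instance, on a convex domain the Dirichlet form has quality $1+O(k^2H^2)$, by the usual duality argument. After $B$ is scaled so that $C_0=1$, the minimax principle shows that the eigenvalues of $\mathcal A_B$ are
$$s_j\mu_j,\qquad 1/\kappa\le s_j\le1.\tag{2.1}$$

**Theorem 2.1.** *Assume* (1.1). *Then $D\le C\mathcal N$ and, for every fixed $s>0$,*
$$\#\{j:\mu_j<1-s\}=\frac Ds+o(\mathcal N),\qquad \#\{j:\mu_j>1+s\}=\frac Ds+o(\mathcal N).$$
*Moreover, there is a $\theta>0$ such that $D\ge c\mathcal N$ for large $k$ if $(kh)^{2r}\le\theta\varepsilon$.*

In the last case, $D^{-1}\sum\delta_{\mu_j}$ converges, outside every neighborhood of $1$, to
$$d\sigma(y)=\frac{dy}{(1-y)^2}.\tag{2.2}$$

Let $T_H$ and $T_h$ be the Galerkin solution operators of $\widehat A$, regarded as operators on $L^2(\Omega)$. For real $t$ put $T_t=T_H+t(T_h-T_H)$, and let $N(t)$ be the number of eigenvalues of $T_t$ greater than $1/(2k^2)$. Then $N(0)=N_H$ and $N(1)=N_h$. The following lemma is an instance of Haynsworth's inertia formula [13].

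**Lemma 2.1.** *We have*
$$N(t)-N(0)=\begin{cases}\ \ \ \#\{j:\mu_j<1-1/t\},&t>0,\\ -\#\{j:\mu_j\ge1-1/t\},&t<0.\end{cases}$$
*In particular, exactly $D$ of the $\mu_j$ are negative. Under* (1.2), *$|\mu_j|\ge ck^{-q-2}$.*

*Proof.* Identify $\mathcal S_h/\mathcal S_H$ with the $\widehat A$-orthogonal complement $W$ of $\mathcal S_H$ in $\mathcal S_h$, with inner product $\widehat A$. The inclusion $\iota:W\to L^2$ satisfies $\iota\iota^*=T_h-T_H$. Let $Y=(2k^2)^{-1}I-T_H$. For $w\in W$, the definition of $P_H$ gives $w-P_Hw=(I-2k^2T_H)^{-1}w$. Hence
$$\mathcal A_{\widehat A}=I-\iota^*Y^{-1}\iota .$$
Let $n_-$ count negative eigenvalues. The two Schur complements of $\begin{pmatrix}Y&\iota\\ \iota^*&t^{-1}I\end{pmatrix}$ give
$$n_-(Y)+n_-(t^{-1}I-I+\mathcal A_{\widehat A})=n_-(t^{-1}I_W)+n_-(Y-t\iota\iota^*),$$
which is the stated identity. Finally, $\mathcal A_{\widehat A}^{-1}=I+\iota^*((2k^2)^{-1}I-T_h)^{-1}\iota$. Here $\|\iota\|\le k^{-1}$, and (1.2) bounds the middle inverse by $Ck^{q+4}$. ∎

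We must therefore show that $N(t)$ is asymptotically affine in $t$.

*Remark* 2.1. First-order perturbation theory does not give this. The coarse grid shifts eigenvalues by a relative amount $\varepsilon$, and we count them in windows of the same relative width. Each window contains about $\mathcal N$ eigenvalues, whose eigenfunctions an irregular mesh may mix. What saves the linear law is the curvature of the sphere of wave vectors.

## 3. Weak perturbations of the Laplacian on a torus

Let $\mathbb T$ be the $d$-dimensional torus of side $\ell=c_0k$, and let $\Lambda=(2\pi/\ell)Z^d$. We identify functions of $\zeta\in\Lambda$ with Fourier multipliers. For $a\in\Lambda$, let $U_a$ be multiplication by $e^{ia\cdot x}$, and write $X^a=U_a^*XU_a$. A sequence of selfadjoint operators $Q$ on $L^2(\mathbb T)$ is *quasi-local* if
$$\|Q\|\le C,\qquad \|Q^a-Q\|\le C|a|\quad\text{for } a\in\Lambda,\ |a|\le1.$$
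Let $n(E;X)$ be the number of eigenvalues of $X$ below $E$, and set
$$G_0=\frac{-\Delta-1}{\varepsilon},\qquad G=G_0+Q,\qquad \xi_Q(E)=\frac{n(E;G_0)-n(E;G)}{\mathcal N}.$$
We use the normalized trace $\tau=\mathcal N^{-1}\operatorname{tr}$, the norm $\|X\|_\tau=\tau(X^*X)^{1/2}$, and the Poisson kernel $\phi_M(E)=M/(\pi(E^2+M^2))$.

Let $\nu_0$ and $\nu$ be the eigenvalue counting measures of $G_0$ and $G$, divided by $\mathcal N$. Since $k\varepsilon\to\infty$, comparison of lattice points with volumes shows that
$$\nu_0\to v\,dE\ \text{ vaguely, for a constant } v>0,\tag{3.1}$$
and that $\nu_0([-M,M])\le C(M+\varepsilon^{1/2}M^{3/2})$ for $M\ge1$. Corresponding eigenvalues of $G$ and $G_0$ differ by at most $\|Q\|$. Thus the last bound also holds for $\nu$, and
$$\int_{|E|>M}E^{-2}\,d(\nu_0+\nu)\le C(M^{-1}+\varepsilon^{1/2}).\tag{3.2}$$

**Theorem 3.1.** *Let $d=2,3$, $\varepsilon\to0$, and $k\varepsilon\to\infty$, and let $Q$ be quasi-local. Then $\nu\to v\,dE$ vaguely. Moreover, with $C$ independent of $M\ge1$,*
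$$\limsup|\xi_Q(0)-\tau(Q\phi_M(G_0))|\le C/M.\tag{3.3}$$
*Consequently, $\xi_{Q+tQ'}(0)=\xi_Q(0)+t\,\xi_{Q'}(0)+o(1)$ for quasi-local $Q,Q'$ and fixed $t$.*

*Proof.* We use a commutator argument in the spirit of Mourre's method. Fix a nonreal $z$, and let $R=(G-z)^{-1}$ and $R_0=(G_0-z)^{-1}$. Then $R=R_0(I-QR)=(I-RQ)R_0$ and $\|R\|_\tau\le C$. Let $w(\zeta)$ be a real, smooth, compactly supported vector field equal to $\zeta$ near the unit sphere. Away from the sphere, $|R_0(\zeta)|\le C\varepsilon/(1+|\zeta|^2)$. Therefore
$$\|w_j\|_\tau\le C\varepsilon^{-1/2},\qquad \|(\zeta_j-w_j)R\|\le C\varepsilon,\qquad \|(1-|w|^2)R\|_\tau\le C\varepsilon^{1/2}.\tag{3.4}$$

We first prove that
$$\|[w_j,R]\|_\tau\to0.\tag{3.5}$$
Let $K=[w_j,Q]$, so that $[w_j,R]=-RKR$. Let $F$ be the projector onto the modes in the shell $S=\{\zeta\in\Lambda:||\zeta|^2-1|\le M\varepsilon\}$. By (3.2), it suffices to show that $\|FKF\|_\tau\to0$ for each fixed $M$.

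Suppose that $\zeta$ and $\zeta+b$ lie in $S$, where $0<|b|\le6$. Then $|2\zeta\cdot b+|b|^2|\le2M\varepsilon$. The lattice cell of $\zeta$ has side $o(\varepsilon)$, so it lies in a shell of thickness $C\varepsilon$ and in a slab of width $C\varepsilon/|b|$. A slab of width $s$ meets a sphere of radius near one in surface measure at most $C\sqrt s$. Hence
$$\#\{\zeta\in S:\zeta+b\in S\}\le Ck^d\varepsilon^{3/2}|b|^{-1/2}.$$
In the Fourier basis, $K^a(\zeta,\zeta')=K(\zeta+a,\zeta'+a)$ and $|K(\eta,\eta')|\le C|\eta-\eta'||Q(\eta,\eta')|$. For fixed $\rho\in(0,1)$, it follows that
$$\sum_{|a|\le\rho}\|FK^aF\|_\tau^2\le C\mathcal N^{-1}k^d\varepsilon^{3/2}\sum_{|\eta|,|\eta'|\le3}|Q(\eta,\eta')|^2\le C\varepsilon^{1/2}k^d.$$
The sum on the left has at least $c(\rho k)^d$ terms. Since $\|K-K^a\|\le C|a|$ and $\|F\|_\tau\le C$, we get $\|FKF\|_\tau^2\le C(\varepsilon^{1/2}\rho^{-d}+\rho^2)$. As $\rho$ is arbitrary, (3.5) follows.

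We next prove that $\tau(R^2)\to0$. Let $a$ be the $j$th coordinate vector times $\alpha=2\pi/\ell=o(\varepsilon)$. Then
$$G^a-G=\frac{2\alpha}{\varepsilon}(\zeta_j+Y),\qquad\|Y\|\le C\varepsilon .$$
Unitary invariance gives $\tau(w_j^aR^a)=\tau(w_jR)$. With the resolvent identity, this becomes
$$\tau((w_j^a-w_j)R^a)=\frac{2\alpha}{\varepsilon}\,\tau(w_jR^a(\zeta_j+Y)R).$$
The left side is $O(\alpha\varepsilon^{-1/2})$. By (3.4), $(\zeta_j+Y)R$ differs from $w_jR$ by $O(\varepsilon)$ in norm. Hence $\tau(w_jR^aw_jR)=O(\varepsilon^{1/2})$. The resolvent identity also gives $\|R^a-R\|_\tau\le C\alpha/\varepsilon\to0$. Thus $\tau(w_jRw_jR)\to0$, and $\tau(w_j^2R^2)\to0$ by (3.5). Summing over $j$ and using (3.4) yields $\tau(R^2)\to0$.

By (3.2), every vague limit $\nu_\infty$ of $\nu$ now satisfies $\int(E-z)^{-2}d\nu_\infty=0$ for all nonreal $z$. Its Poisson integral is therefore constant, so $\nu_\infty$ is a multiple of Lebesgue measure. The multiple is $v$, because eigenvalues move by a bounded amount. This proves the first assertion. It also shows that $\xi_Q(E)-\xi_Q(0)\to0$ locally uniformly in $E$, with $\xi_Q(0)$ bounded.

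Since $|\xi_Q(E)|\le\nu_0([E-\|Q\|,E+\|Q\|])$, (3.2) controls the tails, and
$$\xi_Q(0)+o(1)=\int\phi_M\,\xi_Q\,dE=\int_0^1\tau(Q\phi_M(G_0+sQ))\,ds .$$
The second equality follows by differentiating the eigenvalues of $G_0+sQ$ in $s$. Now $\pi\phi_M(E)=\operatorname{Im}(E-iM)^{-1}$. By the resolvent identity, the last integrand differs from $\tau(Q\phi_M(G_0))$ by at most $C\|(G_0-iM)^{-1}\|_\tau^2\le C/M+o(1)$. This proves (3.3). The last assertion follows because $\tau(Q\phi_M(G_0))$ is linear in $Q$. ∎

## 4. Application to finite element spaces

In this section we dilate by $k$. The wave number becomes $1$, the mesh sizes become $kH$ and $kh$, and $\widehat A$ becomes the inner product of $H^1$. We still write $\Omega$ for the dilated domain and place it in $\mathbb T$, with $c_0$ large. Let $\Gamma=\partial\Omega$, and let $\Gamma_s$ be its open $s$-neighborhood. For fixed $s$, $|\Gamma_s|\le Ck^{d-1}$. All spaces are complexified, and $\|\cdot\|_m$ is the norm of $H^m$.

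Let $L$ be the Dirichlet Laplacian on $\mathbb T\setminus\Gamma$, and put $T=(L+I)^{-1}$ and $Z=2I-4T$. Let $e_H(u)$ be the distance in $H^1(\Omega)$ from $u|_\Omega$ to $\mathcal S_H$, and define $e_h$ likewise. Define selfadjoint operators by
$$(V_Hf,f)=4e_H(Tf)^2,\qquad(V_hf,f)=4e_h(Tf)^2,\qquad V_t=V_H-t(V_H-V_h).$$
Then $0\le V_h\le V_H\le4T$. By Galerkin orthogonality, $Z+V_t$ equals $2I-4T_t$ on $L^2(\Omega)$, and it does not depend on $t$ in the exterior. Hence
$$N(t)-N(t')=n(0;Z+V_t)-n(0;Z+V_{t'}).\tag{4.1}$$

Choose a real even Schwartz function $\psi$ with $\psi(1)\ne0$ and Fourier transform supported in $[-\frac12,\frac12]$. Let $\varphi(s)=\int_s^\infty x\psi(x)^2dx$, and scale $\psi$ so that $\varphi(1)=1$. Then $\varphi$ is a positive even Schwartz function, strictly decreasing on $[0,\infty)$, with $\varphi'(1)<0$. Its Fourier transform is supported in $[-1,1]$. Put $\Phi=\varphi(\sqrt L)$ and $\Phi_0=\varphi(|\zeta|)$.

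Let $\chi$ be a smooth cutoff with uniformly bounded derivatives, equal to $1$ on $\Omega\setminus\Gamma_3$ and to $0$ outside $\Omega\setminus\Gamma_2$. Define
$$(Q_Hf,f)=\varepsilon^{-1}e_H(\chi\Phi_0f)^2,$$
and define $Q_h$ in the same way from $e_h$. Put $Q_t=Q_H-t(Q_H-Q_h)$. The next three lemmas are proved in the Appendix.

**Lemma 4.1.** *We have $\chi\Phi=\chi\Phi_0$. There is a subspace $\mathcal X\subset L^2(\mathbb T)$ of dimension at most $Ck^{-\delta/2}\mathcal N$ such that, for $g\perp\mathcal X$,*
$$\|(1-\chi)\Phi g\|_{H^1(\Omega)}+\|(\Phi-\Phi_0)g\|\le Ck^{-2}\|g\|.$$

**Lemma 4.2.** *The sequences $Q_H$ and $Q_h$ are quasi-local.*

Write $X\sim Y$ if, for all fixed $E<E'$,
$$n(\varepsilon E;X)\le n(\varepsilon E';Y)+o(\mathcal N),$$
and the same holds with $X$ and $Y$ interchanged. This relation is transitive. It is preserved by perturbations of rank $o(\mathcal N)$ or of norm $o(\varepsilon)$. Call a smooth, strictly increasing function $z$ on $[0,\infty)$ *admissible* if $z(1)=0$ and $z'(1)=1$.

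**Lemma 4.3.** *Let $L'$ be $L$ or the Laplacian of $\mathbb T$, and let $z$ and $\tilde z$ be admissible.*

(a) *Let $\beta\to0$ with $\varepsilon=o(\beta)$, and let $F$ be the spectral projector of $L'$ for $[1-\beta,1+\beta]$. If $V$ is selfadjoint, $\|V\|=o(\beta)$, and $\|VF\|^2=o(\varepsilon\beta)$, then $z(L')+V\sim z(L')+FVF$.*

(b) *If $Q$ is selfadjoint and $\|Q\|\le C$, then $z(L')+\varepsilon Q\sim\tilde z(L')+\varepsilon Q$.*

Since $\|\chi\Phi_0g\|_m\le C\|g\|$ for each $m$, Lemma 4.1 and nodal interpolation give, for $g\perp\mathcal X$,
$$e_H(\Phi g)\le C\varepsilon^{1/2}\|g\|,\qquad e_h(\Phi g)\le C((kh)^r+k^{-2})\|g\|.\tag{4.2}$$
This takes the place of elliptic regularity, which we do not assume.

*Proof of Theorem* 2.1. Fix $t$. We claim that
$$Z+V_t\sim\varepsilon(G_0+Q_t).\tag{4.3}$$
Define $b\to\infty$ by $\varphi(\sqrt b)=\varepsilon^{1/4}$, and choose $\beta\to0$ with $b^{-1}+\varepsilon^{1/2}=o(\beta)$. Let $F_b$ and $F$ be the spectral projectors of $L$ for $[0,b]$ and $[1-\beta,1+\beta]$. Let $J$ be the orthogonal projector with kernel
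$$\Phi^{-1}TF\mathcal X+\Phi^{-1}T(F_b-F)\mathcal X .$$
This kernel has dimension $o(\mathcal N)$, and $J$ commutes with $F$ and $F_b$. If $f$ is in the range of $JF_b$, then $\Phi^{-1}Tf\perp\mathcal X$. Hence (4.2) and $V_H\le4T$ give
$$\|V_H^{1/2}JF\|\le C\varepsilon^{1/2},\qquad\|V_H^{1/2}JF_b\|\le C\varepsilon^{1/4},\qquad\|V_H^{1/2}(I-F_b)\|\le2b^{-1/2}.$$
Also $|(V_tf,f')|\le(1+|t|)\|V_H^{1/2}f\|\,\|V_H^{1/2}f'\|$. Thus Lemma 4.3(a) applies to $JV_tJ$, and
$$Z+V_t\sim Z+JV_tJ\sim Z+FJV_tJF.$$

For $f$ in the range of $JF$, write $2Tf=\Phi g$. Then $g\perp\mathcal X$ and $\|g-f\|\le C\beta\|f\|$. By Lemma 4.1,
$$2e_H(Tf)=e_H(\chi\Phi_0f)+o(\varepsilon^{1/2})\|f\|,$$
uniformly in $f$, and the same holds for $e_h$. Therefore $\|FJ(V_t-\varepsilon Q_t)JF\|=o(\varepsilon)$. Removing $J$, and then $F$ by Lemma 4.3(a), we obtain $Z+V_t\sim Z+\varepsilon Q_t$.

By Lemma 4.3(b), we may replace $Z$ by $c(I-\Phi)$, where $c=-2/\varphi'(1)$. By Lemma 4.1, we may then replace $\Phi$ by $\Phi_0$. By Lemma 4.3(b) again, we may replace $c(I-\Phi_0)$ by $-\Delta-1$. This proves (4.3).

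By Lemma 4.2, Theorem 3.1 applies to $Q_t$. Its limit measure has no atoms, so (4.3) gives $n(0;Z+V_t)=n(0;G_0+Q_t)+o(\mathcal N)$. By (4.1) and the linearity in Theorem 3.1,
$$N(t)-N(0)=t\,\mathcal N\,\xi_{Q_H-Q_h}(0)+o(\mathcal N).$$
Taking $t=1$ shows that $D\le C\mathcal N$ and $N(t)-N(0)=tD+o(\mathcal N)$. Lemma 2.1 now gives the two counting formulas. The distinction between $>$ and $\ge$ is immaterial, by monotonicity in $s$.

For the lower bound on $D$, (3.3) gives
$$D/\mathcal N\ge\tau((Q_H-Q_h)\phi_M(G_0))-C/M-o(1).$$
The diagonal entries of $Q_H-Q_h$ in the Fourier basis are nonnegative and equal
$$\varepsilon^{-1}\ell^{-d}\varphi(|\zeta|)^2\,\bigl(e_H(\chi e^{i\zeta\cdot x})^2-e_h(\chi e^{i\zeta\cdot x})^2\bigr).$$
Let $\frac12\le|\zeta|\le2$. On a coarse element $K$, Taylor expansion and scaling show that the $H^1(K)$ distance from $e^{i\zeta\cdot x}$ to the polynomials of degree $p$ is at least $c(kH)^p|K|^{1/2}$. Summing over the elements on which $\chi=1$ bounds the first term in parentheses below by $c\varepsilon k^d$. The second is at most $C(kh)^{2r}k^d$. For small $\theta$, these entries are therefore at least $c$. By (3.1), the trace is at least $cv-o(1)$ for every $M$, and we take $M$ large. ∎

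The iteration counts also require control of the eigenvalues very near zero.

**Lemma 4.4.** *Assume* (1.1) *and* (1.2). *For fixed $0<a\le1/4$,*
$$\sum_{|\mu_j|<a}\log\frac1{|\mu_j|}\le\Bigl(Ca\log\frac1a+o(1)\Bigr)D.\tag{4.4}$$

*Proof.* Let $0<s\le1/4$. By Lemma 2.1,
$$\#\{|\mu_j|<s\}\le N(1/(1-s))-N(1/(1+s)).$$
For both values of $t$ on the right, $\pm V_t\le V_h+2sV_H$. This time let $b$ be a large constant, and let $J$ be the orthogonal projector with kernel $\Phi^{-1}TF_b\mathcal X$. By (4.2),
$$\pm JV_tJ\le\omega F_b+Cb^{-1}(I-F_b),\qquad\omega=C(s\varepsilon+(kh)^{2r}+k^{-1}),$$
where the constant in $Cb^{-1}$ is absolute. We fix $b$ so that $Z>Cb^{-1}$ on the range of $I-F_b$.

By (4.1), our count is then at most the number of eigenvalues of $Z$ in $[-\omega,\omega]$, plus $C\dim\mathcal X$. Comparing $\Phi$ with $\Phi_0$ by Lemma 4.1 bounds that number by $C\omega k^d+C\dim\mathcal X$. Thus, uniformly in $s$,
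$$\#\{|\mu_j|<s\}\le C\bigl(s+(kh)^{2r}/\varepsilon+k^{-\delta/2}\bigr)\mathcal N\le\bigl(Cs+o(1/\log k)\bigr)D .$$
Integrating against $ds/s$ from $ck^{-q-2}$ to $a$, and using the bound once more at $s=a$, gives (4.4). ∎

## 5. Convergence of the iterative schemes

We consider two schemes from [3], without restarts and in exact arithmetic. The first is GMRES for $\mathcal A_B$ in the inner product $B^\perp$, which here coincides with MINRES. The second is conjugate gradient iteration for $\mathcal A_B^2$, the normal equations [3, (3.19)]. The worst-case reductions of the residual after $n$ steps are, respectively [12, §3.1],
$$\min_P\max_\mu|P(\mu)|\qquad\text{and}\qquad\min_P\max_\mu|P(\mu^2)|.$$
Here $\mu$ runs through the spectrum of $\mathcal A_B$, and $P$ through the real polynomials of degree at most $n$ with $P(0)=1$. Let $\rho_n(\kappa)$ and $\rho_n^*(\kappa)$ be the suprema of these quantities over all preconditioners of quality $\kappa$. Define $\Psi(\gamma)=0$ for $\gamma\le\pi$ and
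$$\Psi(\gamma)=\gamma\operatorname{arccosh}(\gamma/\pi)-\sqrt{\gamma^2-\pi^2}\quad\text{for }\gamma>\pi .$$

**Theorem 5.1.** *Assume* (1.1) *and* (1.2). *Fix $\gamma>0$ and let $n=\lfloor\gamma D\rfloor$.*

(a) *If $\kappa\to1$, then $\limsup D^{-1}\log\rho_n(\kappa)\le-\Psi(\gamma)$. For every fixed $\kappa>1$, $\liminf D^{-1}\log\rho_n(\kappa)\ge-\Psi(\gamma)$.*

(b) *If $\kappa\to1$ and $\gamma>2\pi$, then $\rho_n^*(\kappa)\le e^{-cD}$ for large $k$. If $\kappa>1$ is fixed and $\gamma<2\pi$, then $D^{-1}\log\rho_n^*(\kappa)\to0$.*

(c) *If $\kappa\ge1$ is fixed and $\gamma>\pi\sqrt\kappa$, then $\rho_n(\kappa)\le e^{-cD}$ for large $k$.*

For a measure $\lambda$ on the line, put $u_\lambda(x)=\int\log|1-x/y|\,d\lambda(y)$. Let $\omega_I$ be the arcsine probability measure of an interval $I$. Let $g_I\ge0$ be the Green function of its complement with pole at infinity, extended by zero on $I$. Then [16]
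$$u_{\omega_I}(x)=g_I(x)-g_I(0).\tag{5.1}$$
In particular, $u_{\omega_{[a,2]}}\le-\sqrt a$ on $[a,2]$ for $0<a<2$. The next two lemmas adapt standard arguments (cf. [1]).

**Lemma 5.1.** *Let $I\subset(0,\infty)$ be a compact interval. Let $\mathcal Y$ be finite families of nonzero real numbers with*
$$\lim_{a\to0}\limsup D^{-1}\sum_{y\in\mathcal Y,\ |y|<a}\log(1/|y|)=0 .$$
*Suppose that the counting measures of $\mathcal Y\setminus I$, divided by $D$, converge weakly to a finite measure $\sigma'$. Let $\lambda\ge\sigma'$ have mass less than $\gamma$. Then for large $k$ there are polynomials $P$ of degree at most $\gamma D$, with $P(0)=1$ and a zero at each member of $\mathcal Y\setminus I$, such that*
$$\limsup D^{-1}\log\max_I|P|\le\sup_Iu_\lambda .$$

*Proof.* Discard the part of $\lambda-\sigma'$ in a small neighborhood of zero. This can only decrease $u_\lambda$ on $I$. Take as zeros the members of $\mathcal Y\setminus I$, together with points whose normalized counting measures converge to what remains of $\lambda-\sigma'$. The kernel $\log|1-x/y|$ is upper semicontinuous and bounded above for $x\in I$ and $a\le|y|\le\infty$. The zeros with $|y|<a$ contribute arbitrarily little, by hypothesis. Hence $\limsup D^{-1}\log|P(x_k)|\le u_\lambda(x)$ whenever $x_k\to x$ in $I$. ∎

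By (2.2), the limit density of the numbers $\mu_j^2$ is
$$d\sigma^*(y)=\frac{1+y}{\sqrt y\,(1-y)^2}\,dy,\qquad y>0 .$$

**Lemma 5.2.** *Let $\lambda\le\sigma$ have finite mass greater than $\gamma$, and density $O(|y|^{-1/2})$ on bounded sets. Suppose that $u_\lambda\ge-\Psi_0$ on the line, with $\Psi_0\ge0$. Then $\liminf D^{-1}\log\rho_n(\kappa)\ge-\Psi_0$ for each fixed $\kappa>1$. The same holds with $\sigma^*$ and $\rho_n^*$ in place of $\sigma$ and $\rho_n$.*

*Proof.* Let $K=\{y:a\le|y|\le1/a,\ |y-1|\ge a\}$ and $\lambda'=(1-a)\lambda|_K$. As $a\to0$,
$$\int_{R\setminus K}\log\Bigl(1+\frac1{a|y|}\Bigr)d\lambda(y)\to0 .$$
Given $\eta>0$, we can therefore fix $a$ so that $\lambda'$ has mass greater than $\gamma$ and $u_{\lambda'}\ge-\Psi_0-\eta$ on $K$. Choose points $y_i\in K$ with $\lambda'$-measure $1/D$ between consecutive ones. There are more than $n$ of them, and they are at least $c/D$ apart.

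Split $K$ into finitely many intervals, so short that the ratio of any two points of one interval is at most $\sqrt\kappa$. By Theorem 2.1, for large $k$ each interval contains at least as many eigenvalues $\mu_j$ as points $y_i$. Multiply $\widehat A$ by suitable factors in $[\kappa^{-1/2},\kappa^{1/2}]$ on the corresponding eigenvectors in $W$, leaving it unchanged on their orthogonal complement. This gives a preconditioner of quality $\kappa$ for which every $y_i$ is an eigenvalue.

Lagrange interpolation now gives
$$1=P(0)\le\max_i|P(y_i)|\sum_j\prod_{i\ne j}|1-y_j/y_i|^{-1}.$$
Because of the separation, $D^{-1}\sum_{i\ne j}\log|1-y_j/y_i|=u_{\lambda'}(y_j)+o(1)$ uniformly in $j$. The assertion follows. The same argument applies to the squares. ∎

*Proof of Theorem* 5.1. By (2.1), if $\kappa\to1$, the eigenvalues of $\mathcal A_B$ still have the limit distribution $\sigma$ and satisfy (4.4).

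We first prove (a). Let $I_s=[1-\pi/s,1+\pi/s]$ and $\lambda_\gamma=\int_0^\gamma\omega_{I_s}\,ds$. This measure has mass $\gamma$. Its density at $y=1-x$ is
$$\frac1\pi\int_0^{\min(\gamma,\pi/|x|)}\frac{s\,ds}{\sqrt{\pi^2-s^2x^2}}=\frac{1-\sqrt{(1-\gamma^2x^2/\pi^2)_+}}{x^2}.$$
Thus $\lambda_\gamma\le\sigma$, with equality outside $I_\gamma$. Now $g_{I_s}(0)$ is $0$ for $s\le\pi$ and $\operatorname{arccosh}(s/\pi)$ for $s>\pi$. By (5.1), $u_{\lambda_\gamma}\ge-\Psi(\gamma)$ everywhere, with equality on $I_\gamma$.

The upper bound is trivial for $\gamma\le\pi$. For $\gamma>\pi$, apply Lemma 5.1 to $I_{\gamma'}$ and $\lambda_{\gamma'}$ with $\pi<\gamma'<\gamma$. For the lower bound, apply Lemma 5.2 to $\lambda_{\gamma'}$ with $\gamma'>\gamma$. In both cases let $\gamma'\to\gamma$.

We next prove (b). Let
$$\lambda^*=\int_2^\infty\omega_{[0,b]}\,\frac{\pi(b+2)}{2(b-1)^{5/2}}\,db .$$
The weight is the derivative of $-\pi b(b-1)^{-3/2}$, so $\lambda^*$ has mass $2\pi$. By (5.1), $u_{\lambda^*}\ge0$, with equality on $[0,2]$. The substitution $w^2=(b-y)/(b-1)$ shows that $\lambda^*=\sigma^*$ on $(2,\infty)$. It also shows that the density of $\lambda^*$ on $(0,2)$ is
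$$\frac{3+2m}{(1+m)^2\sqrt y},\qquad m=\sqrt{2-y}.$$
In this notation $\sigma^*$ has density $(3-m^2)/((1-m^2)^2\sqrt y)$, and
$$3-m^2-(3+2m)(1-m)^2=2my\ge0 .$$
Hence $\lambda^*\le\sigma^*$, and the densities differ by $O(\sqrt y)$ near zero. Lemma 5.2 gives the second assertion.

For the first, fix $0<\eta<\gamma-2\pi$. Apply Lemma 5.1 to the squared eigenvalues, with $I=[a,2]$ and
$$\lambda=\lambda^*+(\sigma^*-\lambda^*)|_{(0,a)}+\eta\,\omega_{[a,2]}.$$
For small $a$, the mass is less than $\gamma$ and $u_\lambda\le Ca^{3/2}\log(1/a)-\eta\sqrt a<0$ on $I$.

Finally, we prove (c). Let $\mathcal Y$ consist of the numbers $\mu_j/\kappa$ with $\mu_j<0$ and the numbers $\mu_j>2$, and let $\sigma'$ be its limit distribution. The balayage of $\sigma'$ onto $[0,2]$ is $f\,\omega_{[0,2]}$, where [16]
$$f(x)=\int\frac{\sqrt{y(y-2)}}{|y-x|}\,d\sigma'(y).$$
It has the same mass as $\sigma'$ and the same function $u$ on $[0,2]$.

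For $\kappa=1$, the substitution $y=1-1/t$ gives
$$f(0)=f(2)=\int_{-1}^1\sqrt{\frac{1+t}{1-t}}\,dt=\pi .$$
Dividing the negative points by $\kappa$ increases $f(0)$ by at most the factor $\sqrt\kappa$, and it decreases $f(2)$. Since $f$ is convex, $f\le\pi\sqrt\kappa$ on $[0,2]$.

Let $\eta=(\gamma-\pi\sqrt\kappa)/3$. The positive measure
$$\lambda=\sigma'+(\pi\sqrt\kappa-f)\,\omega_{[0,2]}+\eta\,\omega_{[a,2]}$$
has mass $\gamma-2\eta$ and satisfies $u_\lambda\le-\eta\sqrt a$ on $[a,2]$. Lemma 5.1 provides a polynomial of degree at most $(\gamma-\eta)D$ which vanishes on $\mathcal Y$ and is at most $\exp(-(\eta\sqrt a-o(1))D)$ in modulus on $[a,2]$.

For a given $B$, move each zero in $\mathcal Y$ to the corresponding eigenvalue $s_j\mu_j$ of (2.1), if the latter lies outside $[0,2]$. Keeping the normalization $P(0)=1$, this can only decrease the modulus on $[0,2]$. Then add zeros at the eigenvalues in $(0,a)$. By (4.4), this raises the degree, and the logarithm of the modulus on $[a,2]$, by at most $(Ca\log(1/a)+o(1))D$. Taking $a$ small completes the proof. ∎

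*Remark* 5.1. Take the tolerance $e^{-\eta D}$, and let first $k\to\infty$, then $\kappa\downarrow1$, and then $\eta\to0$. The worst-case numbers of steps, divided by $D$, tend to $\pi$ for GMRES and to $2\pi$ for the normal equations. A step of the latter applies $\mathcal A_B$ twice, so in this sense it uses four times as many operator applications.

*Remark* 5.2. The upper bounds hold in particular for every fixed tolerance. The lower bounds are on the exponential scale and use specially chosen preconditioners. For $d=2,3$ we do not prove a matching lower bound at a fixed tolerance, which would involve the spacing of individual eigenvalues. Nor do we claim that $\pi\sqrt\kappa$ is sharp for $\kappa>1$.

## 6. A model problem

In one dimension we can show true stagnation, with a natural preconditioner. Let $\Omega=(0,1)$. Let $\mathcal S_H$ and $\mathcal S_h$ consist of the continuous piecewise linear and piecewise quadratic functions on a uniform mesh of width $H$, vanishing at the endpoints. Let $B(u,v)=(u',v')$, and let $\rho_n$ be the worst-case GMRES reduction for this $B$. As before, $A$ is assumed nondegenerate on both spaces.

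**Theorem 6.1.** *Let $kH\to0$ and $k^3H^2/\log k\to\infty$. Then $\pi D\sim k^3H^2/24$, and*
$$\liminf\rho_{\lfloor\gamma D\rfloor}\ge\cos(\gamma/2)\quad\text{for }0<\gamma<\pi .$$
*If no eigenvalue of $\mathcal A_B$ is within $k^{-q}$ of zero, then $\rho_{\lfloor\gamma D\rfloor}\le e^{-cD}$ for $\gamma>\pi$ and large $k$.*

The number $k^3H^2/24$ is the classical phase lag of linear elements across the interval. Thus, for small tolerances, GMRES takes about one step per radian of phase error.

*Proof.* Put $y=kH$. The quadratic bubbles are $B$-orthogonal to $\mathcal S_H$, and discrete sine vectors diagonalize the coarse problem. Eliminating the coarse unknowns gives the eigenvalue $1-y^2/10$ and the eigenvalues
$$\mu_j=1-\frac{y^2}{10}-\frac{y^4/12}{(4-y^2/3)\tan^2(j\pi H/2)-y^2},\qquad1\le j<1/H .$$
The numbers $t_j=1/(1-\mu_j)$ are bounded only when $j\pi H\sim y$. Differentiating in $j$ shows that they fill every bounded interval with gaps $(1+o(1))24\pi/(k^3H^2)$. By the inertia formula, $D$ is the number of negative $\mu_j$, that is, of $t_j$ in $(0,1)$. This gives the formula for $D$, and the gaps are $(1+o(1))/D$. The limit law (2.2) follows, as does (4.4) under the stated condition. The upper bound is then proved as in Theorem 5.1(a).

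For the lower bound, let $n=\lfloor\gamma D\rfloor$, and let $P$ be real, of degree at most $n$, with $P(0)=1$. We use the following facts about the Bessel function $J_n$ [17, Chapter XV]. Its modulus attains its maximum on the line at its first positive critical point $x_n$. Also $x_n/n\to1$, and $x^{-n}J_n(x)$ decreases on $(0,x_n]$. Fix $\eta\in(0,1)$ with $(1+\eta)\gamma<\pi$, and set
$$g(t)=\frac{J_n(x_nt)}{J_n(x_n)}\left(\frac{\sin\eta(t-1)}{\eta(t-1)}\right)^n,\qquad f(t)=P(1-1/t)\,g(t).$$
Since $J_n$ has a zero of order $n$ at the origin, $f$ is entire, of exponential type at most $s=x_n+\eta n$. On the real line, $|g|\le1$ and $f$ tends to zero at infinity. As $f(1)=1$, the maximum $m$ of $|f|$ on the line is at least $1$.

On $[\frac12,1]$ we have $|g|\ge C^{-n}$. The polynomial $t^nP(1-1/t)$ is therefore at most $C^nm$ in modulus on that interval. By Chebyshev's growth estimate, it is at most $C^n(1+|t|)^nm$ on the line. Hence $|f(t)|\le(C/|t|)^nm$ for $|t|\ge2$, with $C$ depending only on $\eta$. The maximum is thus attained at a point $t_*$ which stays bounded as $k\to\infty$.

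A real entire function of type $s$, bounded by $m$ on the line, satisfies $f'^2+s^2f^2\le s^2m^2$ there [2, Chapter 11]. Consequently, $|f(t)|\ge m\cos s(t-t_*)$ for $|t-t_*|\le\pi/(2s)$. Some $t_j$ lies within $(1+o(1))/(2D)$ of $t_*$. For it,
$$|P(\mu_j)|\ge|f(t_j)|\ge\cos((1+\eta)\gamma/2)-o(1).$$
Letting $\eta\to0$ completes the proof. ∎

## 7. Appendix

*Proof of Lemma* 4.1. For an open set $U\subset\mathbb T$, let $L_U$ be its Dirichlet Laplacian and $\Phi_U=\varphi(\sqrt{L_U})$. This operator is a superposition of the operators $\cos(s\sqrt{L_U})$ with $|s|\le1$. By finite speed of propagation (cf. [5]), $\Phi_Ug=\Phi_{U'}g$ near $x$ whenever $U$ and $U'$ agree in the ball of radius $2$ about $x$. Hence $\Phi g=\Phi_0g$ outside $\Gamma_2$. On $\Gamma_3$, we have $\Phi g=\Phi_Ug$ and $\Phi_0g=\Phi_{U'}g$, with $U=\Gamma_5\setminus\Gamma$ and $U'=\Gamma_5$.

Let $\mathcal X$ be spanned by the eigenfunctions of $L_U$ and $L_{U'}$ with eigenvalue at most $\lambda=k^{\delta/d}$, extended by zero. Dirichlet heat kernels are dominated by that of $\mathbb T$, so
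$$\dim\mathcal X\le C|\Gamma_5|\lambda^{d/2}\le Ck^{d-1+\delta/2}\le Ck^{-\delta/2}\mathcal N .$$
For $g\perp\mathcal X$, the rapid decay of $\varphi$ bounds the $H^1$ norms of $\Phi_Ug$ and $\Phi_{U'}g$ by $Ck^{-2}\|g\|$. The lemma follows. ∎

*Proof of Lemma* 4.2. We treat $Q_h$; the proof for $Q_H$ is the same. Note that $(kh)^r\le\varepsilon^{1/2}$, so $Q_h$ is bounded by the interpolation estimate. For the commutator we use superapproximation [15].

Let $u\in H^{r+1}$ be supported in $\Omega$. Let $v$ be its best approximation in $\mathcal S_h$, and let $\mathcal I$ denote nodal interpolation. On an element $K$ of diameter $h_K$, the derivatives of $v$ of order $r+1$ vanish. Thus, for $|a|\le1$,
$$\|U_av-\mathcal I(U_av)\|_{1,K}\le C|a|h_K^r\|v\|_{r,K}\le C|a|\bigl(h_K^r\|u\|_{r+1,K}+\|v-\mathcal Iu\|_{0,K}\bigr).$$
The second step uses the stability of $\mathcal I$ and an inverse inequality for $v-\mathcal Iu$. Since $\|v-\mathcal Iu\|\le C\varepsilon^{1/2}\|u\|_{r+1}$ and $\|U_a(u-v)\|_1\le(1+|a|)e_h(u)$, summing over the elements gives
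$$e_h(U_au)\le e_h(u)+C|a|\varepsilon^{1/2}\|u\|_{r+1}.$$
Replacing $(a,u)$ by $(-a,U_au)$ gives the reverse estimate.

Finally, $\chi\Phi_0U_af=U_a\chi\Phi_0^af$ and $\|\chi(\Phi_0^a-\Phi_0)f\|_{r+1}\le C|a|\|f\|$. Therefore $|((Q_h^a-Q_h)f,f)|\le C|a|\|f\|^2$. ∎

*Proof of Lemma* 4.3. The hypotheses of (a) give
$$|((V-FVF)f,f)|\le o(\varepsilon)\|Ff\|^2+o(\beta)\|(I-F)f\|^2 .$$
Thus $z(L')+V$ lies between two operators which are block diagonal with respect to $F$. On the range of $F$, they differ from $z(L')+FVF$ by $o(\varepsilon)$. On the range of $I-F$, we have $|z(L')|\ge\beta/2$, so a shift by $o(\beta)$ does not change the number of eigenvalues below $\varepsilon E$. This proves (a).

For (b), take $\beta=\varepsilon^{2/3}$ and use (a) to replace $Q$ by $FQF$. On the range of $F$, $z(L')-\tilde z(L')=O(\beta^2)=o(\varepsilon)$. On its complement, the two operators have the same number of eigenvalues below $\varepsilon E$. ∎

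## Bibliography

1. B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal. **39** (2001), 300–329.
2. R. P. Boas, *Entire functions*, Academic Press, New York, 1954.
3. J. H. Bramble, Z. Leyk, and J. E. Pasciak, *Iterative schemes for nonsymmetric and indefinite elliptic boundary value problems*, Math. Comp. **60** (1993), 1–22.
4. V. S. Buyarov and E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math. **190** (1999), 791–802.
5. J. Cheeger, M. Gromov, and M. Taylor, *Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds*, J. Differential Geom. **17** (1982), 15–53.
6. V. Dolean, P. Marchand, A. Modave, and T. Raynaud, *Convergence analysis of GMRES applied to Helmholtz problems near resonances*, arXiv:2505.16345.
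7. V. Dwarka and C. Vuik, *Scalable convergence using two-level deflation preconditioning for the Helmholtz equation*, SIAM J. Sci. Comput. **42** (2020), A901–A928.
8. H. C. Elman, O. G. Ernst, and D. P. O'Leary, *A multigrid method enhanced by Krylov subspace iteration for discrete Helmholtz equations*, SIAM J. Sci. Comput. **23** (2001), 1291–1315.
9. J. Galkowski and E. A. Spence, *Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems*, arXiv:2501.11060.
10. J. Galkowski, E. A. Spence, and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.
11. L. García Ramos and R. Nabben, *A two-level shifted Laplace preconditioner for Helmholtz problems: field-of-values analysis and wavenumber-independent convergence*, arXiv:2006.08750.
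12. A. Greenbaum, *Iterative methods for solving linear systems*, SIAM, Philadelphia, PA, 1997.
13. E. V. Haynsworth, *Determination of the inertia of a partitioned Hermitian matrix*, Linear Algebra Appl. **1** (1968), 73–81.
14. P. Marchand, J. Galkowski, E. A. Spence, and A. Spence, *Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?*, Adv. Comput. Math. **48** (2022), Paper 37.
15. J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. **28** (1974), 937–958.
16. E. B. Saff and V. Totik, *Logarithmic potentials with external fields*, Springer-Verlag, Berlin, 1997.
17. G. N. Watson, *A treatise on the theory of Bessel functions*, 2nd ed., Cambridge Univ. Press, Cambridge, 1944.
18. R. Yovel and E. Treister, *Scalable multigrid solver for the Helmholtz equation: real-shifted coarse grid correction*, arXiv:2604.19501.
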